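\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Hyp{\mathcal{H}}
\def\Dist{\mathcal{D}}
\def\Risk{\mathcal{R}}
\def\Codes{\mathcal{Z}}
\def\Vol{\mathrm{Vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Generalization in Multi-Dictionary Learning\\ without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-way sparse coding approximates a data matrix using a left dictionary, a right dictionary and a sparse coding matrix. When the dictionaries are learned from samples, their training error should predict their error on new data. Ma, Magner, McNeil and Bogdanov stated such a guarantee for low-rank codes and derived it from covering numbers. We give a shorter route: average over a small random perturbation of the dictionaries, and apply Markov's inequality to a single integral. The only outside result needed is Hoeffding's bound. We obtain their inequality with its exact constants, for data of any bounded norm, whenever its complexity term is at least $1$. Some such proviso is necessary, because the inequality is false when that term is close to $0$. Their entropy-constrained bound follows from the same proof.
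\end{abstract}

\section{Introduction}

Dictionary learning fits a set of atoms to training signals so that every signal is close to a sparse combination of atoms. For a matrix signal $X\in\R^{N\times M}$, such as sensor readings over time, it is natural to use one dictionary per mode and write $X\approx LZR^T$ with $L\in\R^{N\times P}$ and $R\in\R^{M\times Q}$~\cite{hawe}. Ma, Magner, McNeil and Bogdanov~\cite{ma} take the code $Z$ to be a product of two thin sparse matrices. Their main theorem, \cite[Theorem~1]{ma}, bounds the difference between training and test error, uniformly over dictionaries, by a quantity of order $\sqrt{(NP+MQ)\log S/S}$ for $S$ samples.

The usual proof of such a bound is by discretization. One constructs a net of dictionaries, counts its points by comparing volumes, transfers it to the class of loss functions, and takes a union bound.

We use the volume comparison directly and never construct a net. A dictionary that generalizes badly also does so on average over a small ball around it. That ball alone then makes a certain integral large, and Markov's inequality says that this is unlikely. Averaging has a second benefit. The reconstruction $LZR^T$ is bilinear, so independent centered perturbations of $L$ and $R$ raise the expected loss only to second order. This leaves enough room to reach the constants stated in~\cite{ma}.

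This paper contributes the following.\\
\noindent{\bf $\bullet$ Simplicity:} The proof consists of two short lemmas and a choice of radius. It uses no net, covering number or union bound over dictionaries.\\
\noindent{\bf $\bullet$ Exact constants:} We prove the two-sided inequality of~\cite{ma} for every bound $C$ on the data. Our statement differs from theirs only in a degenerate range of parameters, in which we show that theirs can fail.\\
\noindent{\bf $\bullet$ The companion bounds:} The entropy-constrained bound of~\cite{ma} is a special case of the same argument. For completeness we also derive their distribution-free lower bound from a two-point example.

\section{Related Work}

\noindent{\bf Covering arguments.} The closest predecessor of \cite[Theorem~1]{ma} is the single-dictionary bound of Vainsencher, Mannor and Bruckstein~\cite{vmb}, which is one-sided and concerns the unsquared error on unit-norm signals. Theirs is the simplest earlier proof that we know. Gribonval et al.~\cite{gribonval} extend the method to a framework that includes separable dictionaries and compact code sets, and Liu, Tao and Xu~\cite{liu} apply it to general coding schemes. These results have other constants and logarithmic factors. The dimension-free bounds of Maurer and Pontil~\cite{mp} depend polynomially on the norm of the code.

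The proof in~\cite{ma} follows~\cite{vmb} and needs some repair. It uses $|a^2-b^2|\le 2|a-b|$ for $a,b\in[0,C]$, which requires $C\le1$. It also covers the dictionary pairs as a ball in a normed space of dimension $NP+MQ$, although the operator norm of $Z\mapsto LZR^T$ is not a norm on pairs $(L,R)$. We use none of its lemmas.

\noindent{\bf Random perturbation.} Controlling an averaged hypothesis by the inequalities of Jensen and Markov is the PAC-Bayesian method~\cite{mcallester,catoni}. Uniform distributions on small balls are a standard choice there (see the survey~\cite{alquier}), and Blum and Kalai~\cite{bk} use a similar volume argument for portfolios. Perturbation takes the place of nets in the work of Zhivotovskiy~\cite{zhivotovskiy} on random matrices and, closest to our setting, in that of Appert and Catoni~\cite{ac} on $k$-means. Lemma~\ref{lem:integral} is an instance of this known method. What we add is its application to two-way dictionaries, where bilinearity and scale invariance yield the stated constants.

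\section{Preliminaries}

\noindent{\bf Norms.} We write $L_i$ for the $i$-th column of $L$, $\|L\|:=\max_i\|L_i\|_2$, and $\|Z\|_1:=\sum_{i,j}|Z_{ij}|$. Since $LZR^T=\sum_{i,j}Z_{ij}L_iR_j^T$ and $\|L_iR_j^T\|_F=\|L_i\|_2\|R_j\|_2$,
\begin{equation}
\|LZR^T\|_F\le\|L\|\,\|R\|\,\|Z\|_1. \label{eq:norm}
\end{equation}

\noindent{\bf Hoeffding's bound~\cite{hoeffding}.} Let $G$ be the difference between the expectation and the average of $S$ iid variables with values in $[0,C^2]$. Then
\begin{equation}
\E\, e^{\lambda G}\le e^{\lambda^2C^4/(8S)}\qquad\text{for all }\lambda\in\R. \label{eq:hoeffding}
\end{equation}
Consequently $|G|\le C^2\sqrt{(x+\log2)/(2S)}$ with probability at least $1-e^{-x}$. Logarithms are natural.

\section{Problem formulation and sample complexity}

\subsection{Problem formulation}

We use the model of~\cite{ma}. Fix a rank $k\ge1$ and a sparsity level $\kappa>0$. The admissible codes are
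\[
\Codes:=\{YW \mid Y\in\R^{P\times k},\ W\in\R^{k\times Q},\ \|Y\|_1\le\kappa,\ \|W\|_1\le\kappa\}.
\]
Dictionary pairs $h=(L,R)$ form the space $\R^{N\times P}\times\R^{M\times Q}$, of dimension $d:=NP+MQ\ge2$. For \emph{every} pair, the loss on $X\in\R^{N\times M}$ is
\[
\ell(h,X):=\min_{Z\in\Codes}\|X-LZR^T\|_F^2 .
\]
The hypothesis class $\Hyp$ consists of the pairs with $\|L_iR_j^T\|_F\le1$ for all $i,j$, that is, with $\|L\|\,\|R\|\le1$. For iid samples $X_1,\dots,X_S$ from a distribution $\Dist$, the risk and the empirical risk are
\[
\Risk(h):=\E_{X\sim\Dist}\,\ell(h,X),\qquad \hat\Risk(h):=\frac1S\sum_{s=1}^S\ell(h,X_s).
\]

\begin{center}
\fbox{\textbf{Statistical problem:} Control the gap $g(h):=\Risk(h)-\hat\Risk(h)$ for all $h\in\Hyp$ at once.}
\end{center}

\subsection{Sample complexity upper bounds}

\begin{theorem}[Uniform generalization bound]\label{thm:main}
Let $C>0$ and suppose that $\|X\|_F\le C$ almost surely under $\Dist$. Put
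\[
b:=\max\{1,\ (NP+MQ)\log(8\sqrt S\kappa^2)\}.
\]
For every $x>0$, with probability at least $1-e^{-x}$, all $h\in\Hyp$ satisfy
\begin{equation}
|\Risk(h)-\hat\Risk(h)|\le\frac2{\sqrt S}+C^2\left(\sqrt{\frac x{2S}}+\sqrt{\frac b{2S}}\right). \label{eq:main}
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:main}. Theorem~1 of~\cite{ma} is this statement without the maximum with $1$. The two are identical whenever $d\log(8\sqrt S\kappa^2)\ge1$. This holds for all $S$ if $\kappa\ge1/2$, and for any $\kappa$ once $S\ge1/(16\kappa^4)$.

\begin{remark}[The maximum cannot be omitted]\label{rem:false}
If $8\sqrt S\kappa^2<1$, the bound in~\cite{ma} is not a real number. It can also be real and false. Let $S=1$, and let $\|X\|_F$ be $0$ or $C$ with probability $1/2$ each. The zero dictionary has $|g|=C^2/2$ on every sample. With $\kappa^2=x=1/8$ and $C=4$, this gap is $8$ and the claimed bound is $6$. With $x$ small and $C$ large, the example works for any value of $d\log(8\kappa^2)$ in $[0,1/2)$. Provisos similar to ours appear in~\cite{vmb,gribonval}.
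\end{remark}

Ma et al.\ also consider codes whose mass is spread over the $k$ components. Let $c(Y),r(W)\in\R^k$ list the $L_1$ norms of the columns of $Y$ and of the rows of $W$, and let $H_2(p):=-\log\|p\|_2^2$ be the R\'enyi entropy. For $0\le\rho\le2\log k$, define $\ell_\rho$ like $\ell$, but as an infimum over nonzero $Y,W$ that also satisfy
\begin{equation}
H_2\big(c(Y)/\|Y\|_1\big)+H_2\big(r(W)/\|W\|_1\big)\ge\rho. \label{eq:entropy}
\end{equation}

\begin{theorem}[Entropy-constrained codes]\label{thm:entropy}
Theorem~\ref{thm:main} holds for the loss $\ell_\rho$, with $\kappa^2$ replaced by $\kappa^2e^{-\rho/2}$ in the definition of $b$.
\end{theorem}

This is \cite[Theorem~2]{ma}, with the same correction. The proof is in Section~\ref{sec:entropy}.

\subsection{Sample complexity lower bound}

The excess risk of $h$ is $\Risk(h)-\inf_{\Hyp}\Risk$.

\begin{theorem}[Lower bound from a rare sample]\label{thm:lower}
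Let $\epsilon>0$, $0<\delta<1$ and $C\ge\max\{2\kappa^2,4\epsilon/\kappa^2\}$. Suppose that a learning rule maps $S$ samples to an element of $\Hyp$, and that for every distribution on $\{\|X\|_F\le C\}$ its excess risk is at most $\epsilon$ with probability at least $1-\delta$. Then
\[
S\ge\big(1-\delta-2Pe^{-N/8}\big)\frac{C\kappa^2}{4\epsilon}.
\]
\end{theorem}

The proof is in Section~\ref{sec:lower}. Theorem~3 of~\cite{ma} states that a rule that works for \emph{all} distributions needs
\[
S\ge(1-\delta)\log(1/\epsilon)\,\Omega(NP+MQ)/\log^2(PQ)
\]
as $N,M\to\infty$ with $P,Q=O(\min\{N,M\})$. In that regime, for fixed $\delta$, the factor $1-\delta-2Pe^{-N/8}$ is eventually positive. Letting $C\to\infty$ shows that no finite $S$ serves all distributions, which implies their bound. This deduction relies on the absence of a norm constraint in their statement. It says nothing about the particular Gaussian family in their proof.

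\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $K:=\kappa^2$. We use only the following properties of the codes:
\begin{equation}
\Codes\text{ is compact},\qquad 0\in\Codes,\qquad \|Z\|_1\le K\text{ for all }Z\in\Codes. \label{eq:codes}
\end{equation}
They make $\ell$ continuous, and give $0\le\ell(h,X)\le\|X\|_F^2\le C^2$ for every pair $h$, whether or not it lies in $\Hyp$.

The loss is unchanged by $(L,R)\mapsto(aL,R/a)$ for $a\ne0$. Hence $g(-h)=g(h)$, and it suffices to treat \emph{normalized} pairs, those with $\|L\|=1\ge\|R\|$. (A pair with $L=0$ has the same loss as a normalized pair with $R=0$.)

Fix a radius $0<t<1$, and let $w=(U,V)$ be uniform on the ball
\[
B:=\{(U,V)\mid\|U\|\le t,\ \|V\|\le t\}.
\]
The matrices $U$ and $V$ are independent and centered. We write $\E_w$ for the average over $w$ with the samples held fixed.

\begin{lemma}[Averaging changes the gap little]\label{lem:average}
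Let $\eta:=K(2t+t^2)$. Every normalized $h$ satisfies
\[
|g(h)-\E_w\,g(h+w)|\le2C\eta+\eta^2 .
\]
\end{lemma}

\begin{proof}
Passing from $h$ to $h+w$ moves the reconstruction $LZR^T$ by
\[
\Delta_Z:=UZR^T+LZV^T+UZV^T .
\]
For each $Z\in\Codes$ we have $\E_w\Delta_Z=0$ and, by~\eqref{eq:norm}, $\|\Delta_Z\|_F\le\eta$. So $\sqrt{\ell(h,X)}$ and $\sqrt{\ell(h+w,X)}$ differ by at most $\eta$. Both are at most $C$, so their squares differ by at most $2C\eta$. Moreover, if $Z$ is optimal for $h$ and $X$, then
\[
\E_w\,\ell(h+w,X)\le\E_w\|X-LZR^T-\Delta_Z\|_F^2=\ell(h,X)+\E_w\|\Delta_Z\|_F^2\le\ell(h,X)+\eta^2 .
\]
Thus the function $X\mapsto\E_w\,\ell(h+w,X)-\ell(h,X)$ takes values in $[-2C\eta,\eta^2]$. Its expectation and its sample average differ by at most the length of this interval.
\end{proof}

\begin{lemma}[One integral controls all averages]\label{lem:integral}
Let $v:=2(d-1)(1+1/t)^{d-1}$. With probability at least $1-e^{-x}$, every normalized $h$ satisfies
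\[
|\E_w\,g(h+w)|\le C^2\sqrt{\frac{x+\log v}{2S}} .
\]
\end{lemma}

\begin{proof}
Let $T:=\{(L,R)\mid1-t\le\|L\|\le1+t,\ \|R\|\le1+t\}$ and $n:=NP\le d-1$. By homogeneity of volume and the mean value theorem,
\[
\frac{\Vol(T)}{\Vol(B)}=\frac{\big((1+t)^n-(1-t)^n\big)(1+t)^{d-n}}{t^d}\le\frac{2nt(1+t)^{d-1}}{t^d}\le v .
\]
Fix $\lambda>0$. For normalized $h$, the balls $h+B$ and $-(h+B)$ lie in $T$, and they are disjoint because $t<1$. Jensen's inequality and the evenness of $g$ give
\[
e^{\lambda|\E_w g(h+w)|}\le2\,\E_w\cosh\big(\lambda g(h+w)\big)\le\frac1{\Vol(B)}\int_T\cosh\big(\lambda g(h')\big)\,dh'=:I .
\]
The variable $I$ does not depend on $h$. By Fubini's theorem and~\eqref{eq:hoeffding}, its expectation over the samples is at most $v\,e^{\lambda^2C^4/(8S)}$. By Markov's inequality, with probability at least $1-e^{-x}$,
\[
\frac{\log I}{\lambda}\le\frac{x+\log v}{\lambda}+\frac{\lambda C^4}{8S}.
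\]
Take $\lambda=\sqrt{8S(x+\log v)}/C^2$.
\end{proof}

Adding the two lemmas gives a uniform bound for each radius $t$: with probability at least $1-e^{-x}$,
\begin{equation}
\sqrt S\,\sup_{h\in\Hyp}|g(h)|\le\sqrt S\,(2C\eta+\eta^2)+C^2\left(\sqrt{\frac x2}+\sqrt{\frac{\log v}2}\right). \label{eq:radius}
\end{equation}
It remains to match the constants in~\eqref{eq:main}. Put $A:=8\sqrt S K$, so that $b=\max\{1,d\log A\}$.

\smallskip
\noindent{\bf Choice of radius for $A\ge8$.} This case includes all $\kappa\ge1$. Take $t=2/A\le1/4$. Then $\eta\le9/(16\sqrt S)$, and since $\frac98C\le\frac15C^2+\frac{405}{256}$,
\begin{equation}
\sqrt S\,(2C\eta+\eta^2)\le\tfrac98C+\tfrac{81}{256}\le2+\tfrac15C^2. \label{eq:bias}
\end{equation}
Next, $1+1/t\le5A/8$. The sequence $2j(3/4)^j$ is largest at $j=3,4$, where it equals $81/32<\sqrt{20/3}\le\sqrt{5A/6}$. Hence
\[
v\le2(d-1)(3/4)^{d-1}(5A/6)^{d-1}\le(5A/6)^{d-1/2}.
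\]
Using $\log\frac65>\frac4{25}$ and then the Cauchy--Schwarz inequality,
\begin{equation}
\frac15+\sqrt{\frac{\log v}2}\le\sqrt{\frac14\log\frac65}+\sqrt{\Big(\frac d2-\frac14\Big)\log\frac{5A}6}\le\sqrt{\frac d2\log A}. \label{eq:cs}
\end{equation}
Substituting \eqref{eq:bias} and \eqref{eq:cs} in \eqref{eq:radius} gives~\eqref{eq:main}.

\smallskip
\noindent{\bf Small codes, $A<8$.} Here it is enough to compare with the zero dictionary. For $h\in\Hyp$, expanding the square and using~\eqref{eq:norm} gives $-2CK\le\ell(h,X)-\|X\|_F^2\le0$, so $|g(h)-g(0)|\le2CK$. Apply Hoeffding's bound to $g(0)$, noting that $\sqrt{(\log2)/2}<0.59$. With probability at least $1-e^{-x}$,
\begin{equation}
\sqrt S\,\sup_{h\in\Hyp}|g(h)|\le CA/4+C^2\big(\sqrt{x/2}+0.59\big). \label{eq:small}
\end{equation}
Since $CA/4\le2+C^2A^2/128$, we need only $A^2/128+0.59\le\sqrt{b/2}$. If $A\le3.5$, the left side is below $0.7<\sqrt{1/2}$. Otherwise it is below $1.1<\sqrt{\log3.5}$, and $b\ge2\log3.5$. Theorem~\ref{thm:main} follows. \qed

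\begin{remark}
If $0\le d\log A<1$ and $C\le3/2$, then $A<1.65$ and $CA/4+0.59C^2<2$, so~\eqref{eq:small} gives~\eqref{eq:main} even with $b=0$. For $C\le3/2$, the inequality of~\cite{ma} therefore holds unchanged whenever its right side is real.
\end{remark}

\section{Proof of Theorem~\ref{thm:entropy}}\label{sec:entropy}

Let $\Codes$ be the closure of the set of products $YW$ allowed in $\ell_\rho$. Matrices with small equal positive entries satisfy~\eqref{eq:entropy}, so $0\in\Codes$. As observed in~\cite{ma}, the triangle and Cauchy--Schwarz inequalities, followed by~\eqref{eq:entropy}, give
\[
\|YW\|_1\le\langle c(Y),r(W)\rangle\le\|c(Y)\|_2\|r(W)\|_2\le\|Y\|_1\|W\|_1e^{-\rho/2}.
\]
So~\eqref{eq:codes} holds with $K=\kappa^2e^{-\rho/2}$, and Section~\ref{sec:main} applies without change. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Put $K:=\kappa^2$ and $p:=4\epsilon/(CK)\le1$. Draw $u$ uniformly from $\{\pm N^{-1/2}\}^N$. Given $u$, let each sample equal $X_u:=Cue_1^T$ with probability $p$, and $0$ otherwise.

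Let $h=(L,R)$ be the output of the rule on the all-zero training set, normalized as in Section~\ref{sec:main}. It is independent of $u$. Since $\cosh s\le e^{s^2/2}$, we have $\E\,e^{\lambda\langle u,L_i\rangle}\le e^{\lambda^2/(2N)}$, and taking $\lambda=\pm N/2$ gives $\Pr[|\langle u,L_i\rangle|>1/2]\le2e^{-N/8}$. So, with probability at least $1-pS-2Pe^{-N/8}$, all samples vanish and $|\langle u,L_i\rangle|\le1/2$ for all $i$.

On this event the rule outputs $h$, and $\langle X_u,LZR^T\rangle\le CK/2$ for every $Z\in\Codes$. Therefore $\ell(h,X_u)\ge C^2-CK$. A pair in $\Hyp$ with first columns $u$ and $e_1$ has loss at most $(C-K)^2$ on $X_u$, using the code $Ke_1e_1^T$. Both pairs have zero loss on $X=0$. The excess risk of $h$ is thus at least $p(CK-K^2)\ge2\epsilon$, and the rule fails. Hence $\delta\ge1-pS-2Pe^{-N/8}$, which rearranges to the claim. \qed

\section{Conclusion}

We proved the generalization bound for two-way dictionary learning by averaging over a ball of dictionaries. One perturbation estimate and one integral replace the covering argument and give the constants stated in~\cite{ma}, apart from a correction in a degenerate range where that statement can fail. The proof sees the codes only through their $L_1$ radius, which is why the rank is absent from the bound and why the entropy-constrained version needs no separate probabilistic argument.

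\end{document}
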